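\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}{\mathtt{clip}}
\newcommand{\Med}{\mathtt{Med}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A short regret analysis of \algname{Clipped-SGD-UCB}\\ for stochastic bandits with symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dorn, Katrutsa, Latypov and Pudovikov introduced the bandit algorithm \algname{Clipped-SGD-UCB} and stated an $O(\log T\sqrt{KT\log T})$ regret bound for symmetric noise that need not have an expectation. We give a short, self-contained proof of this bound and of its instance-dependent counterpart. After its last visit below a deterministic barrier, the \algname{clipped-SGD} iterate is dominated by a sum of independent bounded variables, so Hoeffding's inequality is the only concentration tool needed. The step sizes and clipping levels must be corrected: we show that the statement is false with the printed ones. The update rule, the index and the bounds are unchanged. The proof requires no moments, and with a smaller exploration bonus it gives regret $O(\sqrt{KT\log T})$.
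\end{abstract}

\section{Introduction}

We study the stochastic multi-armed bandit problem with $K$ arms and symmetric, possibly very heavy-tailed, rewards. A pull of arm $i$ returns $\mu_i+\xi$, where the center $\mu_i$ is unknown and $\xi$ is noise. Write $\Delta_i=\max_j\mu_j-\mu_i$. The agent spends one initial round on each arm and then plays $T$ further rounds, of which $N_i$ go to arm $i$. We charge the initial rounds as well, so the regret is
\[
R_T=\sum_{i=1}^K\Delta_i\,(1+\EE N_i).
\]
Without symmetry, a finite moment of order $1+\varepsilon$, $\varepsilon\in(0,1]$, leaves a worst-case regret of order at least $T^{1/(1+\varepsilon)}K^{\varepsilon/(1+\varepsilon)}$~\cite{bubeck}. To exploit symmetry at a small cost per round, Dorn, Katrutsa, Latypov and Pudovikov~\cite{dorn} proposed \algname{Clipped-SGD-UCB}. It has three parts:
\begin{itemize}
\item each $\mu_i$ is estimated by \algname{clipped-SGD} on the function $\frac12(x-\mu_i)^2$, started from a point $x^0$ within a known distance $R>0$ of every center;
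\item an error bound for this optimizer is added to the estimate as an exploration bonus;
\item the arm with the largest sum is played.
\end{itemize}
Their main result \cite[Theorem~10]{dorn} asserts that, with a constant $C$ independent of $T$,
\begin{align}
R_T&\leq 4\log\big((T+1)TR^2\big)\sqrt{C\log\big(4T(T+1)^2\big)\,TK}+\sum_i\Delta_i,\label{eq:target1}\\
R_T&\leq\sum_{i:\Delta_i>0}\left[\Delta_i+\frac{8C\log\big(4T(T+1)^2\big)\log^2\big((T+1)TR^2\big)}{\Delta_i}\right].\label{eq:target2}
\end{align}
The constant comes from their Theorem~8, which assumes a sufficiently large horizon.\footnote{We correct two evident misprints in \cite{dorn}: $(T+1^2)$ for $(T+1)^2$ in \eqref{eq:target2}, and $\sqrt{g(1,\delta)}$ for $\sqrt{2g(1,\delta)}$ in the initial index. Logarithms are natural.} The bandit part of the argument is standard. The difficulty is a confidence bound for \algname{clipped-SGD} that is valid at each iteration up to $T$, and we prove such a bound directly.

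\subsection{Related works}

The closest work is \cite{dorn}, which contains the only earlier regret analysis of this algorithm known to us. It imports its confidence bound from Puchkin, Gorbunov, Kutuzov and Gasnikov~\cite{puchkin}. They first show that a median of enough samples has finite variance. They then control the bias and variance after clipping, and run an induction over high-probability events using Bernstein's inequality for martingales. Their theorem holds in any dimension, but its step size is tuned to one final iteration.

Regret $\widetilde O(\sqrt T)$ under symmetric noise is also known for other algorithms. Zhong et al.~\cite{zhong} give a short reduction to light-tailed bandits, which replaces each reward by a mean of medians over a batch of polylogarithmic size. Kornilov et al.~\cite{kornilov} combine medians and clipping with mirror descent. Huber's estimator is used within UCB by Basu, Maillard and Mathieu~\cite{basu}, and a one-pass Huber update for linear bandits with $1+\varepsilon$ moments is analyzed in~\cite{wang}.

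Recursive robust estimation of location goes back at least to Martin and Masreliez~\cite{martin}. It is well known that an odd monotone nonlinearity preserves the drift towards the optimum under symmetric noise; see \cite{polyak,jakovetic,armacki}. Exponential bounds for related recursions have been obtained from moment generating functions~\cite{chen} and from a quantitative Robbins--Siegmund lemma~\cite{pham}.

Our proof combines two classical devices. The first is Huber's~\cite{huber}, used non-asymptotically by Catoni~\cite{catoni}: monotonicity allows a score to be evaluated at a deterministic point in place of the random estimate. The second is to cut a trajectory at its last crossing of a level, which is familiar from queues~\cite{lindley} and from convergence proofs in stochastic approximation~\cite{blum}. The counting argument for UCB is the usual one~\cite{auer,lattimore}.

\subsection{Contributions}

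We use only the following assumption.

\begin{assumption}\label{as:noise}
The noises of all pulls are independent. The law of the noise $\xi$ depends only on the arm pulled, and $\xi$ and $-\xi$ have the same law.
\end{assumption}

In \cite{dorn} the noise also has a density and satisfies $\EE|\xi|^\alpha\leq\sigma^\alpha$ for some $\alpha>0$. Here the moment condition serves only to make one scale parameter explicit.

Our main contribution is the proof of Theorem~\ref{thm:sgd}, the confidence bound for \algname{clipped-SGD}. It consists of a pathwise comparison, two telescoping sums and Hoeffding's inequality. It needs no martingales, no estimates of bias or variance, and no induction to keep the iterates in a ball.

In Subsection~\ref{sec:main} we deduce \eqref{eq:target1} and \eqref{eq:target2} for the algorithm and index of \cite{dorn}, with any batch parameters. A smaller bonus gives
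\[
R_T=O\big(\sqrt{KT\log T}\big)+\sum_i\Delta_i .
\]

One part of the original statement cannot be kept. The algorithm takes a schedule of step sizes and clipping levels as input, and \cite[Theorem~10]{dorn} specifies a particular one. In Section~\ref{sec:example} we show that this schedule can incur regret at least $\lfloor T^{3/5}\rfloor$, so the theorem as printed is false. We prove it with the schedule \eqref{eq:schedule} below.

\section{UCB via a monotone recursion}

Throughout, as in the proofs of \cite{dorn},
\[
\delta=\frac1{T(T+1)},\qquad \ell=\log\frac{4(T+1)}{\delta}=\log\big(4T(T+1)^2\big)>1 .
\]

\subsection{The inexact oracle}

Let $f_i(x)=\frac12(x-\mu_i)^2$. A round on arm $i$ yields $b=(2m+1)n$ rewards, where $m\geq0$ and $n\geq1$. They form $2m+1$ blocks of size $n$, with averages $\mu_i+\bar\xi_j$. Given $\theta\geq0$ and independent standard Gaussian variables $\eta_j$, the gradient is estimated by the smoothed median of means of \cite{puchkin}:
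\begin{equation}\label{eq:oracle}
\Med_j\big(x-\mu_i-\bar\xi_j+\theta\eta_j\big)=x-\mu_i-Z,
\qquad Z=\Med_j\big(\bar\xi_j-\theta\eta_j\big).
\end{equation}
The single-sample estimator is the case $m=0$, $n=1$, $\theta=0$, where $Z=\xi$.

The variable $Z$ does not depend on $x$. It is symmetric, since negating all the noises and all the $\eta_j$ negates it. Fix $s>0$ such that
\begin{equation}\label{eq:scale}
\PP(|Z|\leq s)\geq\tfrac12\qquad\text{for every arm.}
\end{equation}
Every sufficiently large $s$ has this property. Nothing else about $Z$ will be used.

If $\EE|\xi|^\alpha\leq\sigma^\alpha$, one may take $s=(8n)^{1/\alpha}\sigma+3\theta$. Indeed, Markov's inequality and a union bound give $\PP(|\bar\xi_j-\theta\eta_j|>s)\leq\frac18+\frac19<\frac14$. The event $|Z|>s$ requires at least $m+1$ such blocks, so its probability is at most $\frac{2m+1}{4(m+1)}<\frac12$.

\subsection{Convergence of \algname{FO-UCB}}

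Let $x_i^k$ be the estimate of $\mu_i$ after $k$ rounds on arm $i$. We draw the randomness of each arm in advance, so that $x_i^k$ is defined for all $k$. The \algname{FO-UCB} rule of \cite{dorn} plays an arm maximizing
\[
x_i^{k_i}+\sqrt{2g(k_i,\delta)},
\]
where the counter $k_i$ is the number of rounds spent on arm $i$ so far and $g$ is a deterministic function. We use the standard UCB estimate in the following form.

\begin{theorem}[Convergence of \algname{FO-UCB}]\label{thm:ucb}
Suppose that $\PP\big(|x_i^k-\mu_i|>\sqrt{2g(k,\delta)}\big)\leq\delta$ for all arms $i$ and all $1\leq k\leq T$. Then every arm with $\Delta_i>0$ satisfies
\[
\EE N_i\leq1+\#\big\{1\leq k\leq T:\ g(k,\delta)\geq\Delta_i^2/8\big\}.
\]
\end{theorem}
See Appendix~\ref{app:ucb} for the proof.

\subsection{\algname{Clipped-SGD-UCB}}\label{sec:main}

\subsubsection{\algname{Clipped-SGD}}

Fix an arm and drop its subscript. Let $\clip(u,\lambda)=\max(-\lambda,\min(u,\lambda))$. By \eqref{eq:oracle}, \algname{clipped-SGD} is the recursion
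\begin{equation}\label{eq:sgd}
x^{k+1}=x^k-\gamma_k\,\clip\big(x^k-\mu-Z_k,\lambda_k\big),\qquad k\geq0,
\end{equation}
where $Z_0,Z_1,\dots$ are independent copies of $Z$. We define the schedule together with a deterministic decreasing barrier $r_k$:
\begin{equation}\label{eq:schedule}
r_0=R,\qquad \lambda_k=r_k+s,\qquad \gamma_k=\frac{r_k^2}{8\ell\lambda_k^2},\qquad r_{k+1}=\Big(1-\frac{\gamma_k}4\Big)r_k .
\end{equation}
With this choice, a step taken from the barrier descends on average at least twice as far as the barrier does. Moreover, the squared maximal lengths of all steps from time $k$ on sum to at most $r_k^2/(2\ell)$.

\begin{theorem}[Convergence of \algname{clipped-SGD}]\label{thm:sgd}
Let $Z_0,Z_1,\dots$ be independent and symmetric with $\PP(|Z_k|\leq s)\geq\frac12$, and let $|x^0-\mu|\leq R$. Then the iterates \eqref{eq:sgd} with the schedule \eqref{eq:schedule} satisfy, for every $k\geq1$,
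\[
\PP\big(|x^k-\mu|>2r_k\big)\leq2k\,e^{-\ell}
\qquad\text{and}\qquad
r_k^2\leq\frac{16\,\ell\,(R+s)^2}{k+1}.
\]
\end{theorem}
See Appendix~\ref{app:sgd} for the proof.

\subsubsection{Regret bounds}

Algorithm~\ref{alg} restates Algorithm~1 of \cite{dorn} in our notation. Ties are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{\algname{Clipped-SGD-UCB} \cite{dorn}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K$, $T$, oracle parameters $m,n,\theta$, starting point $x^0$, schedule $(\gamma_k,\lambda_k)_{k\geq0}$, function $g$.
\STATE For each arm $i$, play one round, obtain $x_i^1$ from $x_i^0=x^0$ by \eqref{eq:sgd}, and set $k_i=1$.
\FOR{$t=1,\dots,T$}
\STATE Select an arm $i$ maximizing $x_i^{k_i}+\sqrt{2g(k_i,\delta)}$.
\STATE Play one round on it and form the estimate \eqref{eq:oracle} at $x_i^{k_i}$.
\STATE Obtain $x_i^{k_i+1}$ by \eqref{eq:sgd}, and increase $k_i$ by one.
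\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of \algname{Clipped-SGD-UCB}]\label{thm:main}
Let Assumption~\ref{as:noise} hold, let $s$ satisfy \eqref{eq:scale}, and let $|x^0-\mu_i|\leq R$ for all $i$. Run Algorithm~\ref{alg} with the schedule \eqref{eq:schedule} and with $g(k,\delta)=G/(k+1)$, where $G\geq32(R+s)^2\ell$. Then
\[
R_T\leq\sqrt{8GKT}+\sum_i\Delta_i
\qquad\text{and}\qquad
R_T\leq\sum_{i:\Delta_i>0}\Big[\Delta_i+\frac{8G}{\Delta_i}\Big].
\]
\end{theorem}
See Appendix~\ref{app:main} for the proof. The smallest admissible $G$ gives $R_T\leq16(R+s)\sqrt{KT\ell}+\sum_i\Delta_i$ for every $T\geq1$. The index of \cite[Corollary~9]{dorn} is the choice
\begin{equation}\label{eq:index}
g(k,\delta)=\frac G{k+1},\qquad G=C\,\ell\,\log^2\big((T+1)R^2\big).
\end{equation}
Substituting it, and using $\sqrt8\leq4$ and $0\leq\log((T+1)R^2)\leq\log((T+1)TR^2)$, gives the original bounds.

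\begin{corollary}[Theorem 10 of \cite{dorn} with the corrected schedule]\label{cor:main}
Let the noise, $s$ and $R$ be as in Theorem~\ref{thm:main}. Algorithm~\ref{alg} with the schedule \eqref{eq:schedule} and the index \eqref{eq:index} satisfies \eqref{eq:target1} and \eqref{eq:target2} whenever
\[
\log\big((T+1)R^2\big)\geq(R+s)\sqrt{32/C}.
\]
For $C=32(R+s)^2$ this holds as soon as $(T+1)R^2\geq e$. For any other fixed $C>0$, including the one chosen in \cite{dorn}, it holds for all sufficiently large $T$.
\end{corollary}

The next two remarks are not needed for the proof.

\begin{remark}[Inputs and batches]
The schedule needs no information beyond $R$ and the index. Given $G$, one can use $s=\sqrt{G/(32\ell)}-R$, because \eqref{eq:scale} is preserved when $s$ increases. Our bounds count rounds, and charging every pull multiplies them by $b$. The choice $b=1$ is allowed however heavy the tails are.
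\end{remark}

\begin{remark}[A distant starting point]
If $R$ is much larger than $s$, the choice $g(k,\delta)=2r_k^2$ makes the dependence on $R$ logarithmic. By \eqref{eq:schedule} and \eqref{eq:decay},
\[
1=8\ell\gamma_j\Big(1+\frac s{r_j}\Big)^2
\leq16\ell\gamma_j+\frac{16\ell s^2\gamma_j}{r_j^2}
\leq64\ell\log\frac{r_j}{r_{j+1}}+32\ell s^2\big(r_{j+1}^{-2}-r_j^{-2}\big).
\]
Summing over $j<k$ gives $k\leq64\ell\log(R/r_k)+32\ell s^2/r_k^2$. Theorem~\ref{thm:ucb} applies by Theorem~\ref{thm:sgd} and counts the indices $k$ with $r_k\geq\Delta_i/4$. Hence
\[
R_T\leq\sum_{i:\Delta_i>0}\Big[2\Delta_i+64\,\ell\,\Delta_i\log\frac{4R}{\Delta_i}+\frac{512\,\ell s^2}{\Delta_i}\Big].
\]
\end{remark}

\section{A two-armed example}\label{sec:example}

This section explains why the schedule had to change. The functions $f_i$ have smoothness constant $L=1$, so the schedule printed in \cite[Theorem~10]{dorn} is
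\begin{equation}\label{eq:printed}
\gamma_k\equiv\gamma=\min\left(\frac1{400\log\frac{4(H+1)}\delta},\ \frac{\log((H+1)R^2)}{H+1}\right),
\qquad
\lambda_k=\frac{R\,e^{-\gamma(1+k/2)}}{120\,\gamma\log\frac{4(H+1)}\delta}.
\end{equation}
There $H$ is written as $K$. That letter denotes the number of arms in their Theorem~10, but the number of iterations in their Theorem~8, for which the regret proof substitutes $T$. Both readings fail, even for bounded noise with a density.

\begin{theorem}\label{thm:example}
Let $K=2$, $x^0=0$ and $R=1$, and let the noise be uniform on $[-12,-11]\cup[11,12]$. Run Algorithm~\ref{alg} with the single-sample estimator, the index \eqref{eq:index} with any fixed $C>0$, and the schedule \eqref{eq:printed} with $H=2$ or $H=T$. For all sufficiently large $T$, at least one of the instances $(\mu_1,\mu_2)=(1,0)$ and $(\mu_1,\mu_2)=(0,1)$ has $R_T\geq\lfloor T^{3/5}\rfloor$.
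\end{theorem}
See Appendix~\ref{app:example} for the proof. This lower bound is incompatible with both \eqref{eq:target1} and \eqref{eq:target2}. The gap in \cite{dorn} lies in Theorem~8, where a guarantee for the final iterate is turned into an error bound of order $1/k$, up to logarithms, at every earlier time $k$. With a step size of order $(\log T)/T$, the early iterates have hardly moved from $x^0$.

\section{Conclusion and future work}

In one dimension, both the clipped gradient and the update map of \algname{clipped-SGD} are monotone. This reduces the confidence bound behind \algname{Clipped-SGD-UCB} to a statement about independent bounded variables, and the regret bounds follow for every symmetric noise. Our schedule uses the horizon and upper bounds on the noise scale and the initial error. It would be useful to know whether an equally short argument covers schedules that estimate these bounds from the rewards.

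\appendix

\section{Proof of Theorem~\ref{thm:ucb}}\label{app:ucb}

We must show that $\EE N_i\leq1+u_i$, where $u_i=\#\{1\leq k\leq T: g(k,\delta)\geq\Delta_i^2/8\}$.

\begin{proof}
Put $\rho_k=\sqrt{2g(k,\delta)}$, and call an estimate $x_a^k$ \emph{bad} if $|x_a^k-\mu_a|>\rho_k$. Fix an optimal arm $*$. Suppose that arm $i$ is selected when its counter is $k$ and that of $*$ is $j$. Then $j,k\leq T$. If neither estimate is bad,
\[
\mu_*\leq x_*^j+\rho_j\leq x_i^k+\rho_k\leq\mu_i+2\rho_k,
\]
so $g(k,\delta)\geq\Delta_i^2/8$. Arm $i$ is selected at most once with each value of its counter. Therefore
\[
N_i\leq u_i+\sum_{k=1}^T\ind\{x_i^k\text{ is bad}\}+T\sum_{j=1}^T\ind\{x_*^j\text{ is bad}\},
\]
and $\EE N_i\leq u_i+(T+T^2)\delta=u_i+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

We must show that $\PP(|x^k-\mu|>2r_k)\leq2ke^{-\ell}$ and $r_k^2\leq16\ell(R+s)^2/(k+1)$. We use Hoeffding's inequality \cite[Theorem~2]{hoeffding}: for finitely many independent variables with $|W_j|\leq c_j$, and for $a>0$,
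\[
\PP\Big(\sum_j(\EE W_j-W_j)\geq a\Big)\leq\exp\Big(-\frac{a^2}{2\sum_jc_j^2}\Big).
\]

\begin{proof}
Translate so that $\mu=0$. The function $\psi_j=\clip(\cdot,\lambda_j)$ is odd, nondecreasing and $1$-Lipschitz.

\emph{Steps from the barrier.} The variables $W_j=\gamma_j\psi_j(r_j-Z_j)$ are independent, since $r_j$ is deterministic. The difference $\psi_j(z+r_j)-\psi_j(z-r_j)$ is nonnegative for all $z$, and equals $2r_j$ when $|z|\leq s$. By the symmetry of $Z_j$ and by \eqref{eq:schedule},
\begin{align}
\EE W_j&=\frac{\gamma_j}2\,\EE\big[\psi_j(Z_j+r_j)-\psi_j(Z_j-r_j)\big]\geq\frac{\gamma_jr_j}2=2(r_j-r_{j+1}),\label{eq:mean}\\
W_j^2&\leq(\gamma_j\lambda_j)^2=\frac{\gamma_jr_j^2}{8\ell}=\frac{r_j(r_j-r_{j+1})}{2\ell}\leq\frac{r_j^2-r_{j+1}^2}{2\ell}.\label{eq:size}
\end{align}

\emph{The last crossing.} Suppose that $x^k>2r_k$. Let $p<k$ be the last index with $x^p\leq r_p$; one exists because $x^0\leq r_0$. As $\gamma_p\leq1$, the map $x\mapsto x-\gamma_p\psi_p(x-Z_p)$ is nondecreasing, so $x^{p+1}\leq r_p-W_p$. For $p<j<k$ we have $x^j>r_j$, so $x^{j+1}\leq x^j-W_j$ by the monotonicity of $\psi_j$. Thus
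\[
2r_k<x^k\leq r_p-\sum_{j=p}^{k-1}W_j .
\]
By \eqref{eq:mean}, $\sum_{j=p}^{k-1}\EE W_j\geq2r_p-2r_k$. Hence $x^k>2r_k$ implies that, for some $p\in\{0,\dots,k-1\}$,
\begin{equation}\label{eq:deviation}
\sum_{j=p}^{k-1}(\EE W_j-W_j)>r_p .
\end{equation}
For each fixed $p$, \eqref{eq:size} gives $\sum_{j=p}^{k-1}(\gamma_j\lambda_j)^2\leq r_p^2/(2\ell)$, so Hoeffding's inequality bounds the probability of \eqref{eq:deviation} by $e^{-\ell}$. A union bound over $p$ yields $\PP(x^k>2r_k)\leq ke^{-\ell}$. The sequence $-x^k$ obeys the same recursion with the noises $-Z_j$, so the lower tail has the same bound.

\emph{Decay of the barrier.} Since $(1-u)^{-2}\geq1+2u$ for $0\leq u<1$, and $\lambda_j\leq R+s$,
\begin{equation}\label{eq:decay}
r_{j+1}^{-2}-r_j^{-2}\geq\frac{\gamma_j}{2r_j^2}=\frac1{16\ell\lambda_j^2}\geq\frac1{16\ell(R+s)^2}.
\end{equation}
The initial value $r_0^{-2}=R^{-2}$ is also at least the last quantity. Summing over $j<k$ gives $r_k^{-2}\geq(k+1)/(16\ell(R+s)^2)$.
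\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $R_T=\sum_i\Delta_i+\sum_i\Delta_i\EE N_i$, we must bound the second sum by $\sum_{i:\Delta_i>0}8G/\Delta_i$ and by $\sqrt{8GKT}$.

\begin{proof}
For $k\leq T$ we have $2ke^{-\ell}\leq\delta$, and the bound on $r_k$ in Theorem~\ref{thm:sgd} gives $2r_k\leq\sqrt{2G/(k+1)}$. So Theorem~\ref{thm:sgd} supplies the hypothesis of Theorem~\ref{thm:ucb}. For $\Delta_i>0$ we obtain
\[
\EE N_i\leq1+\#\{k\geq1:\ k+1\leq8G/\Delta_i^2\}\leq8G/\Delta_i^2,
\]
where the last step uses $8G\geq4R^2\geq\Delta_i^2$. This proves the instance-dependent bound. It also shows that $\Delta_i\EE N_i\leq\sqrt{8G\,\EE N_i}$ for every arm. As $\sum_iN_i=T$, the Cauchy--Schwarz inequality gives $\sum_i\Delta_i\EE N_i\leq\sqrt{8GKT}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

We must show that, under either reading of \eqref{eq:printed} and for large $T$, one of the two instances has regret at least $M=\lfloor T^{3/5}\rfloor$.

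\begin{proof}
\emph{The case $H=2$.} The first term attains the minimum in \eqref{eq:printed}, so $\lambda_k=\frac{10}3e^{-\gamma(1+k/2)}\leq\frac{10}3$. The total distance travelled by the estimate of either arm is at most
\[
\sum_{k\geq0}\gamma\lambda_k\leq\frac{10}3\int_0^\infty e^{-u/2}\,du=\frac{20}3 .
\]
Hence $|x_i^k-\mu_i|\leq\frac{23}3$ at all times. Since $|\xi|\geq11=\frac{23}3+\frac{10}3$, every clipped gradient equals $-\lambda_k\operatorname{sign}(\xi)$. The sequence of selected arms therefore has the same law in both instances. Their regrets add up to $T+2$, so one of them exceeds $T/2$, which is at least $M$ for large $T$.

\emph{The case $H=T$.} Take $(\mu_1,\mu_2)=(1,0)$. Now $\gamma\leq\log(T+1)/(T+1)\leq1$, so each new iterate lies between the previous one and the observed reward. All rewards and iterates thus lie in $[-13,13]$, and $|x_i^k|\leq26\gamma k$.

Suppose that the final counter of arm 2 is less than $M$. For large $T$, arm 1 is then selected in some round with counter $4M-1$, while the counter of arm 2 is at most $M-1$. Comparing the indices in that round gives
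\[
\sqrt{\frac{2G}M}-26\gamma M\leq\sqrt{\frac{2G}{4M}}+104\gamma M,
\qquad\text{that is,}\qquad
\sqrt{\frac G{2M}}\leq130\gamma M .
\]
For large $T$ we have $G\geq2$, so the left side of the last inequality is at least $T^{-3/10}$. The right side is $O(T^{-2/5}\log T)$, a contradiction. Thus $1+N_2\geq M$ almost surely, and $R_T\geq M$.
\end{proof}

\end{document}
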